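\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}
\newcommand{\pw}{\mathfrak p_\wedge}
\newcommand{\kw}{\kappa_\wedge}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\spn}{\operatorname{sp}}

\title{Fast Rates for Policy Learning in Divergence-Based S-Rectangular Distributionally Robust Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
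Distributionally robust reinforcement learning (DR-RL) seeks policies that tolerate a change in the transition law. For S-rectangular Kullback--Leibler (KL) and $f_k$-divergence uncertainty sets, Li, Wang and Si proved that $\widetilde O(|\cS||\cA|H^4\pw^{-1}\varepsilon^{-2})$ samples yield an $\varepsilon$-optimal policy, where $H=(1-\gamma)^{-1}$ and $\pw$ is the smallest nonzero transition probability. We lower the exponent of $1/\varepsilon$ from two to one, for every finite model and every radius $\rho>0$. A rounded version of the empirical optimal policy has sample complexity
\[
\widetilde O\left(\frac{|\cS||\cA|}{\pw}\min\left\{\frac{H^4}{\varepsilon^2},\ \frac{(1+\rho^{-1})H^6}{\kw^2\,\varepsilon}\right\}\right).
\]
Here $\kw>0$ is the smallest nonzero mean absolute temporal difference under a worst-case kernel. The learner need not know it, and no gap between actions is required. For KL, a lower bound matches both terms in $H$, $\pw$, $\kw$ and $\varepsilon$ up to logarithms. For all the divergences considered, the exponent one is locally optimal at every model whose optimal policy must randomize. The rounding matters: without it, the suboptimality is of order $n^{-1/2}$ on a fixed five-state model, with $n$ samples per state-action pair.
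\end{abstract}

\section{Introduction}

A policy trained in a simulator may be deployed under different dynamics. DR-RL guards against this by maximizing the worst value over a set of transition kernels. In an SA-rectangular model, the adversary has a separate budget for each state-action pair. In an S-rectangular model, the actions at a state share one budget, and the controller may gain by randomizing \citep{wiesemann}.

For S-rectangular KL and $f_k$ sets, \citet{li} analyze the empirical Bellman estimator with $n$ samples per state-action pair. They bound both its value error and the suboptimality of its policy by $\widetilde O(H^2/\sqrt{n\pw})$. The policy bound is obtained from a uniform bound on value errors, so the two rates agree. The next example suggests that they should not.

\begin{example}[Two lotteries]\label{ex}
Two actions pay random terminal rewards with means $\mu_1,\mu_2$ and variances $\nu_1,\nu_2$. Against an $f_2$ adversary with a small shared budget $\sigma$, playing the second action with probability $b$ is worth
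\[
(1-b)\mu_1+b\mu_2-\sqrt{2\sigma\big((1-b)^2\nu_1+b^2\nu_2\big)}.
\]
If both variances are positive, this is strongly concave in $b$. An error of order $n^{-1/2}$ in the parameters then costs only $O(1/n)$, however close $\mu_1$ is to $\mu_2$. If $\nu_1=0$, the function is linear and the curvature disappears.
\end{example}

We turn this observation into a guarantee for every discounted model. Call an action \emph{safe} if none of its outcomes falls below the optimal robust value of the current state, and \emph{risky} otherwise. A safe action is optimal. At a state where all actions are risky, we show that the one-step loss of the empirical policy is quadratic in the estimation error. Our learner plays an action that looks safe when there is one, and follows the empirical policy elsewhere.

Theorem~\ref{thm:main} shows that this learner retains the guarantee of \citet{li} and also has suboptimality $\widetilde O(1/n)$. Like theirs, our bound depends on the instance through a smallest nonzero quantity. Such dependence is unavoidable: Theorem~\ref{thm:minimax} shows that the rate returns to $n^{-1/2}$ as $\kw\downarrow0$. Corollary~\ref{cor} gives a class, defined by noise in the rewards, on which the fast rate is uniform. Table~\ref{tab} compares the bounds.

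\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Type & Reference & Set & Samples per pair for an $\varepsilon$-optimal policy\\
\midrule
Upper & \citet{shi} & SA, $\chi^2$ & $H^3(1+H\max\{\sqrt\rho,\rho\})\,\varepsilon^{-2}$\\
Upper & \citet{wang26} & SA, KL, $\rho<1$ & at most $(H^3\pw^{-1}+H^4)\,\varepsilon^{-2}$\\
Upper & \citet{yang} & S, KL & $|\cS||\cA|H^4\rho^{-2}\pw^{-2}\varepsilon^{-2}$\\
Upper & \citet{li} & S, KL and $f_k$ & $H^4\pw^{-1}\varepsilon^{-2}$\\
Upper & Theorem~\ref{thm:main} & S, KL and $f_k$ & $\pw^{-1}\min\{H^4\varepsilon^{-2},\,(1+\rho^{-1})H^6\kw^{-2}\varepsilon^{-1}\}$\\
\midrule
Lower & Theorem~\ref{thm:minimax} & S, KL, some $\rho\ge1/32$ & $\pw^{-1}\min\{H^4\varepsilon^{-2},\,H^6\kw^{-2}\varepsilon^{-1}\}$\\
\bottomrule
\end{tabular}
\caption{Logarithms and constants depending on $k$ are omitted. The lower bound holds in the range stated in Theorem~\ref{thm:minimax}.}
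\label{tab}
\end{table}

The proof writes the Bellman update as a sum of divergence projections, one for each action. The optimal policy is proportional to their Lagrange multipliers. Two estimates control the loss from using the empirical multipliers: a stability bound that is uniform in the multiplier, and a curvature bound in terms of $\kw$. Both remain valid when the adversary removes transitions from the support, so the radius is unrestricted.

Section~\ref{sec:lit} discusses earlier work. Section~\ref{sec:model} defines the model and the learner. Sections~\ref{sec:upper} and~\ref{sec:lower} state the upper and lower bounds, which are proved in the appendices.

\section{Literature Review}\label{sec:lit}

\textbf{SA-rectangular DR-RL:} Robust dynamic programming goes back to \citet{iyengar} and \citet{nilim}. With a generative model, \citet{shi} give nearly matching bounds for total variation and $\chi^2$ sets. For KL sets, \citet{wang24} obtain bounds that stay finite as $\rho\downarrow0$, and \citet{wang26} sharpen the joint dependence on $H$, $\pw$ and $\rho$. These bounds scale as $\varepsilon^{-2}$, apart from a regime in \citet{wang26} where the radius is so large that the adversary can select any successor.

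\textbf{S-rectangular DR-RL:} The first sample complexity bounds are due to \citet{yang}. \citet{clavier} treat $L_p$ sets. The closest work is \citet{li}, whose model and relative-error event we use. \citet{lu} extend that line to average rewards, again at rate $\varepsilon^{-2}$. The decomposition of the Bellman update into projections comes from the algorithms of \citet{ho18,ho22}, and our Lemma~\ref{lem:mult} is a form of it.

\textbf{Fast rates:} That a policy can converge faster than a value estimate is known in non-robust RL. It occurs under action-gap or margin conditions \citep{farahmand,hu}, under curvature in continuous action spaces \citep{duan}, and under entropy regularization \citep{tiapkin}. \citet{derman} relate S-rectangular robustness to regularization. In our setting the implicit regularizer depends on the unknown kernel and value function, and it can vanish. We know of no earlier $\varepsilon^{-1}$ bound for this model.

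\section{Learning S-rectangular Robust Policies}\label{sec:model}

\subsection{Robust MDPs and Safe Actions}

Let $\cS$ and $\cA$ be finite, let $R:\cS\times\cA\times\cS\to[0,1]$ be a known reward, and let $\overline P$ be the unknown nominal kernel. Its smallest nonzero entry is $\pw$. Fix $\gamma\in(0,1)$ and $\rho>0$, and put $H=(1-\gamma)^{-1}$ and $\sigma=|\cA|\rho$. We write $Q[X]$ for the mean of $X$ under $Q$, and $\spn(X)=\max X-\min X$.

For $Q\ll P$ let $D(Q\|P)=P[f_k(dQ/dP)]$, where
\[
f_1(x)=x\log x-x+1,\qquad f_k(x)=\frac{x^k-kx+k-1}{k(k-1)}\quad(k>1).
\]
Thus $k=1$ is the KL divergence, and $f_k''(x)=x^{k-2}$ for all $k\ge1$. The uncertainty set at $s$ is
\[
\cP_s=\Big\{(Q_a)_{a\in\cA}:\ Q_a\ll\overline P_{s,a},\ \sum_aD(Q_a\|\overline P_{s,a})\le\sigma\Big\}.
\]
For a stationary randomized policy $\pi$, define
\[
\cT^\pi v(s)=\min_{Q\in\cP_s}\sum_a\pi(a|s)\,Q_a[R(s,a,\cdot)+\gamma v],\qquad \cT^*v(s)=\max_\pi\cT^\pi v(s).
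\]
These are monotone $\gamma$-contractions in the supremum norm. Their fixed points are the worst-case value $V^\pi$ of $\pi$ and the optimal robust value $v^*$ \citep{wiesemann}. We measure a policy by $\Gap(\pi)=\|v^*-V^\pi\|_\infty$.

\begin{definition}[Safe and risky actions]
The temporal difference of $(s,a)$ is the function
\[
X_{s,a}(s')=R(s,a,s')+\gamma v^*(s')-v^*(s)
\]
on the support of $\overline P_{s,a}$. The pair is \emph{safe} if $\min X_{s,a}\ge0$, and \emph{risky} otherwise.
\end{definition}

Since $\cP_s$ is convex and compact, the Bellman equation and the minimax theorem give
\begin{equation}\label{eq:saddle}
\max_{\pi}\min_{Q\in\cP_s}\sum_a\pi(a|s)\,Q_a[X_{s,a}]=\min_{Q\in\cP_s}\max_aQ_a[X_{s,a}]=0.
\end{equation}
In particular, a safe action attains the maximum on the left.

\subsection{Generative Model and the Rounded Empirical Policy}

We draw $n$ independent successors from each $\overline P_{s,a}$ and form the empirical kernel $\widehat P$. A hat denotes the corresponding object of the model centered at $\widehat P$. Thus $\hat v$ is the empirical Bellman estimator, $\hat\pi$ is any policy with $\widehat\cT^{\hat\pi}\hat v=\hat v$, and $\widehat X_{s,a}=R(s,a,\cdot)+\gamma\hat v-\hat v(s)$ on the support of $\widehat P_{s,a}$. For $\eta\in(0,1)$, put
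\[
L=\log\frac{2|\cS|^2|\cA|}{\eta},\qquad \delta=\sqrt{\frac{3L}{n\pw}},\qquad \tau=2H^2\sqrt{\frac{6L}{n\hat{\mathfrak p}_\wedge}},\qquad B=1+\gamma\spn(v^*)\le H.
\]
The threshold $\tau$ is computed from the data.

\begin{definition}[Rounded empirical policy]\label{def:alg}
Define $\pi^\circ$ state by state. If some action satisfies $\min\widehat X_{s,a}\ge-\tau$, let $\pi^\circ$ play one such action at $s$. Otherwise let $\pi^\circ(\cdot|s)=\hat\pi(\cdot|s)$. The output is $\tilde\pi=\pi^\circ$ if $\|\hat v-\widehat V^{\pi^\circ}\|_\infty\le2\tau$, and $\tilde\pi=\hat\pi$ otherwise.
\end{definition}

Beyond solving the empirical model, this takes one robust policy evaluation. We first record the bound of \citet{li} in the form we need. Appendix~\ref{app:first} gives a short proof.

\begin{proposition}\label{prop:first}
Let $n\ge12L/\pw$. With probability at least $1-\eta$,
\begin{equation}\label{eq:event}
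|\widehat P_{s,a}(s')-\overline P_{s,a}(s')|\le\delta\,\overline P_{s,a}(s')\quad\text{for all }s,a,s'.
\end{equation}
On this event, the two kernels have the same supports, $2\delta H^2\le\tau\le4\delta H^2$, and
\[
\|\hat v-v^*\|_\infty\le\delta HB,\qquad \sup_\pi\|\widehat V^\pi-V^\pi\|_\infty\le\delta H^2.
\]
\end{proposition}

\section{Sample Complexity Bounds for the Rounded Empirical Policy}\label{sec:upper}

We begin with the complexity parameter. Let $Q^*_{s,a}$ be the \emph{projection} of $\overline P_{s,a}$, that is, the minimizer of $D(Q\|\overline P_{s,a})$ subject to $Q[X_{s,a}]\le0$. It exists by \eqref{eq:saddle} and is unique by strict convexity. Also by \eqref{eq:saddle}, $(Q^*_{s,a})_a$ lies in $\cP_s$ and is an optimal choice for the adversary.

\begin{definition}[Minimum risk]
Let
\[
\kw=\min\big\{Q^*_{s,a}[\,|X_{s,a}|\,]:\ (s,a)\text{ is risky}\big\},
\]
with $\kw=1$ if no pair is risky.
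\end{definition}

Lemma~\ref{lem:mult} below implies that $\kw>0$ in every model. Since $|X_{s,a}|\le B$, we also have $\kw\le B$. The mean of $|X_{s,a}|$ is small only if the action is both nearly optimal and nearly riskless under $Q^*_{s,a}$. A near tie between noisy actions does not make it small.

\subsection{The Bellman Update to Second Order}

Let $P$ be a distribution and $X$ a function on its support. For $y\in\mathbb R$ and $t\ge0$, define
\[
I(y)=\min\{D(Q\|P):Q[X]\le y\},\qquad \psi(t)=\min_{Q\ll P}\{D(Q\|P)+tQ[X]\},
\]
with $I(y)=\infty$ if the constraint is infeasible. Let $Q_t$ be the unique minimizer in $\psi(t)$, and let $m(t;X,P)=Q_t[X]$. From the definitions,
\begin{equation}\label{eq:weak}
\psi(t)\le I(y)+ty\qquad\text{for all }t\ge0,\ y\in\mathbb R.
\end{equation}
Call $t\ge0$ a \emph{multiplier} of $(X,P)$ if $m(t;X,P)\le0$ and $t\,m(t;X,P)=0$. At a fixed state $s$, a subscript $a$ refers to $(X_{s,a},\overline P_{s,a})$.

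\begin{lemma}\label{lem:mult}
(a) If $\min X<0$, a multiplier exists. For any multiplier $t$, the law $Q_t$ is the projection, $\psi(t)=I(0)$, and $Q_t$ gives positive mass to the minimizers of $X$.

(b) Suppose all actions at $s$ are risky. Then $\sum_aI_a(0)=\sigma$. Every maximizer in \eqref{eq:saddle} has the form $\pi(a|s)=t_a/\sum_bt_b$, where the $t_a$ are multipliers and $\sum_at_a\ge\sigma/B$.
\end{lemma}

The next two lemmas are the main estimates. Put
\[
\Gamma=1+2\log(1/\pw)\quad(k=1),\qquad \Gamma=\frac{k+1}{k-1}\quad(k>1).
\]

\begin{lemma}[Stability]\label{lem:stab}
Suppose the nonzero entries of $P$ are at least $\pw$, and $|\widehat P-P|\le\delta P$ with $\delta<1$. For all $X$, $\widehat X$ and $t\ge0$,
\[
|m(t;\widehat X,\widehat P)-m(t;X,P)|\le\Gamma\|\widehat X-X\|_\infty+\delta\spn(\widehat X).
\]
\end{lemma}

\begin{lemma}[Curvature]\label{lem:curv}
Let $\min X<0$, let $t$ be a multiplier, and let $0<\kappa\le Q_t[|X|]$. For $|y|\le\kappa/4$,
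\[
0\le I(y)-I(0)+ty\le2^{k+3}\big(1+k(k-1)I(0)\big)\frac{y^2}{\kappa^2}.
\]
\end{lemma}

The three lemmas are proved in Appendix~\ref{app:lemmas}. Together they bound the one-step loss of $\hat\pi$ by the square of the estimation error.

\begin{proposition}\label{prop:second}
Assume \eqref{eq:event} with $\delta\le1/2$. Put $\widehat B=1+\gamma\spn(\hat v)$ and $g=2\Gamma\|\hat v-v^*\|_\infty+\delta\widehat B$. If $g\le\kw/8$, then at every state $s$ where all actions are risky,
\[
v^*(s)-\cT^{\hat\pi}v^*(s)\le2^{k+5}\big(\rho^{-1}+k(k-1)\big)\widehat B\,\frac{g^2}{\kw^2}.
\]
\end{proposition}

\subsection{KL and \texorpdfstring{$f_k$}{fk}-Divergence Uncertainty Sets}

Combining Propositions~\ref{prop:first} and~\ref{prop:second} gives our main result. The proofs are in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Let $k\ge1$, $\rho>0$ and $n\ge12L/\pw$, and put $C_k=2^{k+12}k^2$. For every finite model, with probability at least $1-\eta$,
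\[
\Gap(\tilde\pi)\le\min\left\{18H^2\sqrt{\frac{L}{n\pw}},\ \ C_k\Gamma^2\,\frac{(1+\rho^{-1})H^6}{\kw^2}\cdot\frac{L}{n\pw}\right\}.
\]
If $n\ge3072\,\Gamma^2H^4L/(\pw\kw^2)$, then $H^6$ can be replaced by $H^3B^3$.
\end{theorem}

\begin{remark}
The first term and the condition $n\ge12L/\pw$ are those of \citet[Theorems 1 and 2]{li}, with a slightly smaller logarithm. Solving for $n$ gives the sample complexity in the abstract for $\varepsilon\le H$. Up to logarithms and constants depending on $k$, it is smaller than theirs once $\varepsilon\le\kw^2/((1+\rho^{-1})H^2)$, and the saving grows as $1/\varepsilon$. The proof uses only the event \eqref{eq:event}, so one data set serves all $R$, $\gamma$, $\rho$ and $k$ simultaneously.
\end{remark}

Noise in the reward bounds $\kw$ from below without any knowledge of $v^*$. Let $d(q,x)$ denote $D(\mathrm{Bernoulli}(q)\|\mathrm{Bernoulli}(x))$.

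\begin{corollary}\label{cor}
Let the states be pairs $(x,j)$ with $j\in\{1,\dots,J\}$ and $J\ge2$. Suppose the nominal law of $x'$ depends only on $(x,a)$, and $j'$ is uniform and independent of $x'$. Suppose the reward is $r(x,a,x')+2\nu j'\in[0,1]$ with $\nu>0$. If $|\cA|\rho\le d(3/4,1/J)$, then $\kw\ge\nu/4$. Hence $\widetilde O(|\cS||\cA|(1+\rho^{-1})H^6\pw^{-1}\nu^{-2}\varepsilon^{-1})$ samples suffice uniformly over such models.
\end{corollary}

This class contains models with arbitrarily small action gaps. At $\rho=0$ it contains the usual two-armed bandit instances, which need order $\varepsilon^{-2}$ samples. The fast rate is thus produced by the adversary.

\section{Lower Bounds and Hard Instances}\label{sec:lower}

A learner is any possibly randomized map from the $n$ samples per pair to a stationary policy. It may know $R$, $\gamma$, $\rho$ and $k$. The results of this section are proved in Appendix~\ref{app:lower}.

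\subsection{Dependence on the Model Parameters}

\begin{theorem}\label{thm:minimax}
There is a universal $c>0$ with the following property. Let $k\ge1$, $H\ge8$, $p\in(0,1/4]$ and $\Lambda=\log(2H/p)$. There is a radius $\rho\ge1/32$ such that, for all $\kappa\in(0,1/8]$ and $n\ge H^4/(p\kappa^2)$, there are two models with six states, two actions, a common reward, $\pw=p$ and $\kw\ge\kappa$, for which the following hold.

(a) Every learner satisfies, on one of the two models and with probability at least $1/4$,
\[
\Gap\ge\frac{c}{\Lambda^3}\min\left\{\frac{H^2}{\sqrt{np}},\ \frac{p^{k-1}H^6}{\kappa^2\,np}\right\}.
\]

(b) Every estimator of $v^*$ has, on one of the two models and with probability at least $1/4$, error at least $cH^2/(\Lambda\sqrt{np})$ in the supremum norm.
\end{theorem}

For KL, part (a) matches both terms of Theorem~\ref{thm:main} up to logarithms, including the power $H^6$. For $k>1$ it does so when $p$ is fixed. Part (b) shows that the value bound of \citet{li} admits no similar improvement. Learning the policy is therefore strictly easier than learning its value.

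\subsection{Models That Require Randomization}

The rate $1/n$ is not an artifact of a special construction.

\begin{theorem}\label{thm:local}
Fix $k\ge1$, $\rho>0$ and any model with a state at which no deterministic action attains the maximum in \eqref{eq:saddle}. There are $c>0$ and kernels $\overline P^{(n)}\to\overline P$, with the same supports and the same $v^*$, whose minimum risks converge to $\kw$, such that the following holds for all large $n$. Every learner has $\Gap\ge c/n$ with probability at least $1/4$ under $\overline P$ or under $\overline P^{(n)}$.
\end{theorem}

\subsection{The Unrounded Empirical Policy}

Finally, Theorem~\ref{thm:main} is false for the policy $\hat\pi$ analyzed by \citet{li}. Sampling noise can make a safe action look slightly risky. The empirical policy then hedges with an inferior action and pays a first-order price.

\begin{theorem}\label{thm:plugin}
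For every $k\ge1$ and $\gamma\in(0,1)$ there are $\rho,c>0$ and a model with five states, two actions, $\pw=1/2$ and $\kw=1/4$, such that for all large $n$, with probability at least $1/2$, every empirical optimal policy satisfies $\Gap(\hat\pi)\ge c/\sqrt n$.
\end{theorem}

\section{Conclusion and Future Work}

In every finite S-rectangular KL or $f_k$ model, a policy can be learned at rate $\widetilde O(1/n)$ after a simple rounding of the empirical solution. The constant depends on the instance, and the worst case over all instances remains $n^{-1/2}$. We have not determined the sharp dependence on $\rho$ and $|\cA|$, or on $\pw$ when $k>1$. Our lower bounds concern equal sampling of all pairs. Fast rates under adaptive sampling, offline data or average rewards are natural next questions.

\appendix
\section*{Supplementary Materials}

\section{Proof of Proposition~\ref{prop:first}}\label{app:first}

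We have $\delta\le1/2$. By the multiplicative Chernoff bound, each nonzero entry violates \eqref{eq:event} with probability at most $2e^{-\delta^2n\pw/3}=2e^{-L}$. A union bound proves the first claim. On \eqref{eq:event} the supports agree and $\pw/2\le\hat{\mathfrak p}_\wedge\le3\pw/2$, which gives the bounds on $\tau$.

Let $(P,P')$ be $(\overline P,\widehat P)$ or $(\widehat P,\overline P)$. In both cases $P'\ge(1-\delta)P$, so $P'_{s,a}=(1-\delta)P_{s,a}+\delta N_a$ for a distribution $N_a$. Given $Q_a\ll P_{s,a}$, put $Q'_a=(1-\delta)Q_a+\delta N_a$. Joint convexity gives $D(Q'_a\|P'_{s,a})\le D(Q_a\|P_{s,a})$, and $|Q'_a[w]-Q_a[w]|\le\delta\spn(w)$ for every $w$. Therefore
\[
\|\widehat\cT^\pi v-\cT^\pi v\|_\infty\le\delta(1+\gamma\spn(v))\qquad\text{for all }\pi,v,
\]
and the same holds for the optimal operators. A $\gamma$-contraction $T$ with fixed point $u$ satisfies
\begin{equation}\label{eq:contr}
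\|u-v\|_\infty\le H\|Tv-v\|_\infty\qquad\text{for all }v.
\end{equation}
Apply this with $(T,v)=(\widehat\cT^*,v^*)$ and with $(T,v)=(\widehat\cT^\pi,V^\pi)$. \qed

\section{Proofs of Properties of the Divergence Projections}\label{app:lemmas}

Let $\varphi(z)=e^z$ if $k=1$, and $\varphi(z)=(1+(k-1)z)_+^{1/(k-1)}$ if $k>1$. Then $\varphi(z)$ minimizes $f_k(x)-zx$ over $x\ge0$. It follows that
\begin{equation}\label{eq:tilt}
\ell:=\frac{dQ_t}{dP}=\varphi(\zeta-tX),
\end{equation}
where $\zeta$ is the unique number with $P[\ell]=1$. Where $\ell>0$ we have $f_k'(\ell)=\zeta-tX$. Direct calculation gives $P[\ell^k]=1+k(k-1)D(Q_t\|P)$ and $Q_t[f_k'(\ell)]=kD(Q_t\|P)$. Hence
\begin{equation}\label{eq:euler}
kD(Q_t\|P)=\zeta-t\,m(t;X,P).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:mult}}

(a) The minimizer $Q_t$ is unique and ranges over a compact set, so $m(t)=m(t;X,P)$ is continuous. Also $m(0)=P[X]$, and $m(t)\to\min X$ as $t\to\infty$ because $D(\cdot\|P)$ is bounded. If $P[X]\le0$, take $t=0$. Otherwise take a zero of $m$. For any multiplier, \eqref{eq:weak} gives $\psi(t)\le I(0)\le D(Q_t\|P)=\psi(t)$, so $Q_t$ is the projection. By \eqref{eq:tilt}, its density is largest at the minimizers of $X$.

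(b) By \eqref{eq:saddle}, $\sum_aI_a(0)\le\sigma$. If the inequality were strict, we could mix each $Q^*_{s,a}$ with a small point mass at a minimizer of $X_{s,a}$ and remain in $\cP_s$. All the means would become negative, contradicting \eqref{eq:saddle}.

Let $(\pi_a)$ be a maximizer. The projections are feasible and have nonpositive means. By \eqref{eq:saddle} they are a best response to $\pi$, and $\pi_aQ^*_{s,a}[X_{s,a}]=0$ for each $a$. Slater's condition holds because $\sigma>0$. So for some $\lambda\ge0$ the projections minimize
\[
\sum_a\big(\pi_aQ_a[X_{s,a}]+\lambda D(Q_a\|\overline P_{s,a})\big)
\]
over all $Q_a\ll\overline P_{s,a}$. If $\lambda=0$, this would give $0=\sum_a\pi_a\min X_{s,a}<0$. Thus $\lambda>0$, and $t_a=\pi_a/\lambda$ is a multiplier. Finally,
\[
\sigma=\sum_a\psi_a(t_a)\le\sum_at_a\overline P_{s,a}[X_{s,a}]\le B\sum_at_a.
\]
Here $|X_{s,a}|\le B$ because both $v^*(s)$ and $R+\gamma v^*$ lie in $[\gamma\min v^*,\,1+\gamma\max v^*]$. \qed

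\subsection{Proof of Lemma~\ref{lem:stab}}

\textbf{Step 1: Changing the distribution.} Let $\hat\ell$ and $\ell$ be the densities \eqref{eq:tilt} for $(\widehat X,\widehat P)$ and $(\widehat X,P)$. They differ only through $\zeta$, so $\hat\ell-\ell$ does not change sign. Hence $\widehat P[|\hat\ell-\ell|]=|P[\ell]-\widehat P[\ell]|\le\delta$, and
\[
\|\hat\ell\widehat P-\ell P\|_1\le\widehat P[|\hat\ell-\ell|]+\delta P[\ell]\le2\delta.
\]
This gives $|m(t;\widehat X,\widehat P)-m(t;\widehat X,P)|\le\delta\spn(\widehat X)$.

\textbf{Step 2: Changing the function.} Let $\beta=\|\widehat X-X\|_\infty$. We show that $|m(t;\widehat X,P)-m(t;X,P)|\le\Gamma\beta$. This is clear for $t=0$, so let $t>0$.

If $k>1$, combine \eqref{eq:euler} with $\psi(t)=D(Q_t\|P)+tm$ to get
\[
(k-1)\,t\,m=k\psi(t)-\zeta.
\]
Both $\psi(t)$ and $\zeta$ are nondecreasing in $X$, and both increase by $tc$ when a constant $c$ is added to $X$. So each changes by at most $t\beta$, which proves the claim.

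If $k=1$, differentiate along the segment from $X$ to $\widehat X$. Write $Z=\widehat X-X$, and let $Q$ and $\ell$ be the minimizer and its density at the current point. The derivative of $m$ is $Q[Z]+\operatorname{Cov}_Q(\log\ell,Z)$. Since $Q[\log\ell]\ge0$ and $\ell\le1/\pw$,
\[
|\operatorname{Cov}_Q(\log\ell,Z)|\le2\beta\,Q\big[(\log\ell-Q[\log\ell])_+\big]\le2\beta\log(1/\pw).
\]
Integrating proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:curv}}

The lower bound is \eqref{eq:weak} with $\psi(t)=I(0)$. For the upper bound, let $m=Q_t[X]\le0$. If $t=0$ and $y\ge m$, then $I(y)=I(0)=0$. In the remaining cases, either $m=0$, or $t=0$ and $y<m$. In both, $|m|\le|y|$, $|y-m|\le|y|$ and $tm=0$.

Let $\alpha=Q_t[|X-m|]\ge3\kappa/4$, and define
\[
u=\frac{2(y-m)}{\alpha}\big(\mathbf 1\{X>m\}-Q_t(X>m)\big).
\]
Then $Q_t[u]=0$, $Q_t[uX]=y-m$ and $|u|\le8|y|/(3\kappa)\le2/3$. So $Q=(1+u)Q_t$ is a distribution with $Q[X]=y$. For $\ell>0$ we have the identity
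\[
f_k(\ell(1+u))=f_k(\ell)+\ell f_k'(\ell)\,u+\ell^kf_k(1+u).
\]
Using $f_k'(\ell)=\zeta-tX$ on the support of $Q_t$, we obtain
\[
I(y)\le D(Q\|P)=I(0)-ty+P[\ell^kf_k(1+u)].
\]
For $|u|\le2/3$, Taylor's theorem gives $f_k(1+u)\le2^ku^2$. Since $u^2\le8y^2/\kappa^2$ and $P[\ell^k]=1+k(k-1)I(0)$, the lemma follows. \qed

\section{Proofs of the Policy Error Bounds}\label{app:main}

For a risky pair, $Q^*_{s,a}[X_{s,a}]\le0$. So the negative part of $X_{s,a}$ has mean at least $\kw/2$ under $Q^*_{s,a}$, and
\begin{equation}\label{eq:sep}
\min X_{s,a}\le-\kw/2.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:second}}

We have $\|\widehat X_{s,a}-X_{s,a}\|_\infty\le2\|\hat v-v^*\|_\infty\le\kw/8$. By \eqref{eq:sep}, all actions at $s$ are risky in the empirical model too. Lemma~\ref{lem:mult}(b), applied to that model, gives multipliers $\hat t_a$ of $(\widehat X_{s,a},\widehat P_{s,a})$ with
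\[
\hat\pi(a|s)=\frac{\hat t_a}{\sum_b\hat t_b},\qquad\sum_a\hat t_a\ge\frac{\sigma}{\widehat B}.
\]

Fix $a$. If $\hat t_a>0$, put $y_a=m(\hat t_a;X_{s,a},\overline P_{s,a})$. If $\hat t_a=0$, put $y_a=\max\{\overline P_{s,a}[X_{s,a}],0\}$. The empirical mean $m(\hat t_a;\widehat X_{s,a},\widehat P_{s,a})$ is zero in the first case and nonpositive in the second. So Lemma~\ref{lem:stab} gives $|y_a|\le g$ in both. In both cases, by \eqref{eq:weak} and the choice of $y_a$,
\[
\psi_a(\hat t_a)=I_a(y_a)+\hat t_ay_a\le I_a(2y_a)+2\hat t_ay_a.
\]
Thus $-\hat t_ay_a\le I_a(2y_a)-I_a(y_a)$. Let $t_a$ be a true multiplier and put $E_a(y)=I_a(y)-I_a(0)+t_ay$. Since $|2y_a|\le\kw/4$, Lemma~\ref{lem:curv} yields
\begin{align*}
I_a(0)-\psi_a(\hat t_a)&\le I_a(0)-2I_a(y_a)+I_a(2y_a)=E_a(2y_a)-2E_a(y_a)\\
&\le2^{k+5}\big(1+k(k-1)I_a(0)\big)g^2/\kw^2.
\end{align*}
Now sum over $a$ and use $\sum_aI_a(0)=\sigma$. For every $Q\in\cP_s$,
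\[
\sum_a\hat t_aQ_a[X_{s,a}]\ge\sum_a\psi_a(\hat t_a)-\sigma\ge-2^{k+5}\big(|\cA|+k(k-1)\sigma\big)g^2/\kw^2.
\]
Divide by $\sum_a\hat t_a\ge\sigma/\widehat B$ and minimize over $Q$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Work on the event \eqref{eq:event} and put $E=\delta H^2$, so that $2E\le\tau\le4E$.

\textbf{Step 1: The final test.} By Proposition~\ref{prop:first}, the true and empirical gaps of any policy differ by at most $2E$. If $\pi^\circ$ is accepted, then $\Gap(\pi^\circ)\le2\tau+2E\le10E$. If it is rejected, then $\Gap(\hat\pi)\le2E\le2\tau-2E<\Gap(\pi^\circ)$. In both cases
\[
\Gap(\tilde\pi)\le\min\{10E,\ \Gap(\pi^\circ)\}.
\]
Since $10\sqrt3<18$, this proves the first bound.

\textbf{Step 2: Small samples.} The condition $n\ge3072\,\Gamma^2H^4L/(\pw\kw^2)$ is equivalent to $32\Gamma E\le\kw$. If it fails, the second bound exceeds $H^2$ and holds trivially. From now on assume $32\Gamma E\le\kw$.

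\textbf{Step 3: The rounding finds the safe actions.} We have $\|\widehat X_{s,a}-X_{s,a}\|_\infty\le2E$. A safe pair therefore has $\min\widehat X_{s,a}\ge-2E\ge-\tau$. By \eqref{eq:sep}, a risky pair has $\min\widehat X_{s,a}\le-16E+2E<-\tau$. So $\pi^\circ$ plays a safe action wherever one exists, and $\cT^{\pi^\circ}v^*(s)=v^*(s)$ at those states. At every other state $\pi^\circ$ agrees with $\hat\pi$.

\textbf{Step 4: The other states.} Since $\kw\le H$, we have $\delta H\le1/32$. Proposition~\ref{prop:first} gives $\widehat B\le B+2\delta HB\le2B$ and
\[
g\le2\Gamma\delta HB+2\delta B\le4\Gamma\delta HB\le\kw/8.
\]
So Proposition~\ref{prop:second} applies. As $\cT^{\pi^\circ}v^*\le v^*$, inequality \eqref{eq:contr} gives
\[
\Gap(\pi^\circ)\le2^{k+10}\big(\rho^{-1}+k(k-1)\big)\Gamma^2\,\frac{H^3B^3\delta^2}{\kw^2}\le C_k\Gamma^2\,\frac{(1+\rho^{-1})H^3B^3}{\kw^2}\cdot\frac{L}{n\pw}.
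\]
Together with $B\le H$, this proves both remaining claims. \qed

\subsection{Proof of Corollary~\ref{cor}}

The Bellman update at $(x,j)$ does not depend on $j$, so neither does $v^*$. For each $x'$, at most one value of $j'$ has $|X_{s,a}(x',j')|<\nu$. The event $\{|X_{s,a}|<\nu\}$ thus has nominal probability at most $1/J$. Since $D(Q^*_{s,a}\|\overline P_{s,a})\le d(3/4,1/J)$, data processing and the monotonicity in \eqref{eq:partials} below show that its probability under $Q^*_{s,a}$ is at most $3/4$. Hence $Q^*_{s,a}[|X_{s,a}|]\ge\nu/4$ for every pair. \qed

\section{Proofs of the Lower Bounds}\label{app:lower}

We use Le Cam's two-point argument in the following form. If two data laws have KL divergence at most $1/2$, their total variation distance is at most $1/2$. So if no output succeeds on both models, every procedure fails on one of them with probability at least $1/4$.

We also need some facts about $d$. For $0<x<q<1$, put $r_1=q/x$ and $r_0=(1-q)/(1-x)$. Then
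\begin{equation}\label{eq:partials}
\partial_qd(q,x)=\int_{r_0}^{r_1}r^{k-2}\,dr,\qquad\partial_xd(q,x)=-\int_{r_0}^{r_1}r^{k-1}\,dr.
\end{equation}
Let $G_\sigma(x)=\max\{q\le1:d(q,x)\le\sigma\}$. This function is nondecreasing, and it is concave because $d$ is jointly convex. Where $G_\sigma(x)<1$, implicit differentiation shows that $G_\sigma'(x)$ is the mean of $r$ under the density proportional to $r^{k-2}$ on $[r_0,r_1]$, with $q=G_\sigma(x)$. This mean increases with $k$, so
\begin{equation}\label{eq:G}
G_\sigma'(x)\ge\frac{r_1-r_0}{\log(r_1/r_0)}>0.
\end{equation}
Finally, $f_k''(1+r)+f_k''(1-r)\ge1$ for $|r|<1$, which gives
\begin{equation}\label{eq:coin}
d\big(\tfrac{1+r}2,\tfrac12\big)\ge r^2/4\qquad(|r|\le1).
\end{equation}

\subsection{Proof of Theorem~\ref{thm:minimax}}

The construction uses a state whose exit the adversary can almost close, as in the $\chi^2$ lower bound of \citet{shi}. We use it twice: once to make a value hard to estimate, and once to magnify the cost of a wrong decision.

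\textbf{Step 1: The models.} Put
\[
q_0=1-\frac1{H-1},\qquad\sigma=d(q_0,p),\qquad\rho=\frac\sigma2,\qquad h=\frac1{2\sqrt{np}}\le\frac{\kappa}{2H^2}.
\]
Then $\gamma q_0=1-2/H$. By \eqref{eq:partials} and \eqref{eq:coin}, $\sigma\ge d(3/4,1/2)\ge1/16$.

The states are $s_0,z,u_+,u_-,o_0,o_1$. The state $o_j$ is absorbing with reward $j$ per step. To \emph{wait with parameter $x$} means to receive reward $0$, stay with probability $x$, and otherwise move to $o_1$.
\begin{itemize}
\item At $z$, action 1 waits with parameter $p$ in model $M_+$, and with parameter $(1+h)p$ in model $M_-$. Action 2 moves to $o_0$ with reward $0$.
\item At $u_\pm$, both actions move to $z$ with reward $1/2$.
\item At $s_0$, action 1 waits with parameter $p$. Action 2 moves to $u_\pm$ with probability $1/2$ each and reward $1/2+\theta\pm2\kappa$, where $\theta$ is defined in Step 2.
\end{itemize}
The KL divergence of the data under $M_-$ from the data under $M_+$ is at most $nph^2/(1-p)\le1/3$.

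\textbf{Step 2: The value at $z$.} Waiting with parameter $x$ has robust value $\omega(G_\sigma(x))$, where $\omega(q)=\gamma H(1-q)/(1-\gamma q)$. We have $\omega(q_0)=H/2$, and for $q\ge q_0$,
\[
-\omega'(q)=\gamma(1-\gamma q)^{-2}\in[\gamma H^2/4,\,H^2].
\]
Let $q_1=G_\sigma((1+h)p)$. Concavity and nonnegativity of $G_\sigma$ give $q_1\le(1+h)q_0\le q_0+h$. For $x\in[p,(1+h)p]$ it follows that $1/(2H)\le r_0\le1$ and $3/(4p)\le r_1\le1/p$. By \eqref{eq:G}, $q_1-q_0\ge h/(2\Lambda)$. Define $\theta=\gamma^2(\omega(q_0)-\omega(q_1))/2$. Then
\begin{equation}\label{eq:theta}
\frac{H^2h}{32\Lambda}\le\theta\le\frac{H^2h}2\le\frac\kappa4.
\end{equation}
In particular, all rewards lie in $[0,1]$. The two values of $v^*(z)$ differ by at least $2\theta$, which gives the bound in (b). In $M_\pm$, the nominal mean of $R+\gamma v^*$ under action 2 at $s_0$ is $H/2\pm\theta$.

\textbf{Step 3: No policy suits both models.} Let $\pi$ play action 2 at $s_0$ with probability $b$. Let the adversary spend its whole budget on action 1, at both $s_0$ and $z$. Solving the resulting equation at $s_0$ gives, in $M_\pm$,
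\[
V^\pi(s_0)\le\frac H2\pm\frac{b\theta}{1-(1-b)\gamma q_0}.
\]
The choice $b=0$ has value $H/2$. Hence $v^*(s_0)=H/2$ in $M_-$, and $v^*(s_0)=H/2+U$ in $M_+$ for some $U\in[0,\theta]$. Adding the two inequalities shows that the gaps of $\pi$ in the two models sum to at least $U$.

\textbf{Step 4: A lower bound on $U$.} In $M_+$, let $Q_1,Q_2$ be the projections at $s_0$, and let $q$ be the staying probability under $Q_1$. The inequality $Q_1[X_{s_0,1}]\le0$ reads
\[
\gamma(q_0-q)(H/2-U)\le2U/H,
\]
so $q_0-q\le8U/H^2$. By \eqref{eq:partials}, $0<\partial_qd(q_0,p)\le p^{1-k}\Lambda$. By convexity, $Q_1$ uses at least $\sigma-8p^{1-k}\Lambda U/H^2$ of the budget.

If $U\le\theta/2$, then $Q_2$ lowers the mean of action 2 by at least $\theta/2$. Its likelihood ratios are then $1\pm r$ with $r\ge\theta/(4\kappa)$, and by \eqref{eq:coin} it uses at least $\theta^2/(64\kappa^2)$. The total is at most $\sigma$, so in every case
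\[
U\ge\min\left\{\frac\theta2,\ \frac{p^{k-1}H^2\theta^2}{512\,\Lambda\kappa^2}\right\}.
\]
No policy has gap below $U/2$ in both models. With \eqref{eq:theta}, this gives the bound in (a).

\textbf{Step 5: The parameters.} Clearly $\pw=p$. All actions at $u_\pm$, $o_0$ and $o_1$ are safe. We have $v^*(z)\in[H/4,H/2]$ and $v^*(s_0)\in[H/2,H/2+\theta]$. So $|X|\ge1/4$ on the supports of $(z,1)$, $(z,2)$ and $(s_0,1)$, while $|X_{s_0,2}|\ge2\kappa-2\theta\ge\kappa$. Hence $\kw\ge\kappa$ in both models. \qed

\subsection{Proof of Theorem~\ref{thm:local}}

Let $s$ be the given state. Constants in this proof may depend on the model. No action at $s$ is safe. By Lemma~\ref{lem:mult}(b), an optimal action distribution $\pi^*$ at $s$ is proportional to multipliers $(t_a)$. At least two of these, say $t_1$ and $t_2$, are positive.

\textbf{Step 1: Quadratic growth.} Fix a policy $\pi$, write $\pi_a=\pi(a|s)$, and let $\chi_a=\operatorname{sign}(\pi_a-\pi^*_a)$. Put $K=2^{k+3}\kw^{-2}(|\cA|+k(k-1)\sigma)$ and $C=9K/\sum_at_a$. For $0\le\beta\le\min\{1/C,\kw/12\}$, set
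\[
y_a=-\beta(\chi_a-\pi^*[\chi])+C\beta^2.
\]
Then $|y_a|\le3\beta\le\kw/4$. Lemma~\ref{lem:curv} gives $\sum_aI_a(y_a)\le\sigma-C\beta^2\sum_at_a+9K\beta^2=\sigma$. So the adversary can bring each mean down to at most $y_a$, and
\[
V^\pi(s)-v^*(s)\le\cT^\pi v^*(s)-v^*(s)\le-\beta\|\pi(\cdot|s)-\pi^*\|_1+C\beta^2.
\]
Taking $\beta$ to be a small multiple of this distance gives
\begin{equation}\label{eq:growth}
\Gap(\pi)\ge c_1\|\pi(\cdot|s)-\pi^*\|_1^2.
\end{equation}

\textbf{Step 2: Moving one multiplier.} Fix $a\in\{1,2\}$ and drop it from the notation. By \eqref{eq:tilt} and \eqref{eq:euler}, the projection has density proportional to $\varphi(-uX)$, where
\begin{equation}\label{eq:tu}
t=u\big(1+k(k-1)I(0)\big).
\end{equation}
Thus $u>0$ is a root of $F_P(u)=P[X\varphi(-uX)]$. This function is continuous and strictly decreasing on $[0,\infty)$. It follows that $P[X]>0$ and $I(0)>0$, and that $u$, $t$ and the projection depend continuously on $P$ for a fixed support.

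For small $|h|$, let $P^h=(1-h)P+hQ^*$, with root $u^h$, multiplier $t^h$ and projection cost $i(h)$. The function $i$ is convex and $i(1)=0$. So it is Lipschitz near $0$, with $i(h)\le(1-h)i(0)$ for $h>0$ and $i(h)\ge(1-h)i(0)$ for $h<0$. Since $Q^*[X]=0$,
\[
F_{P^h}(u)=h\,Q^*\big[X(\varphi(-uX)-1)\big]=-c_2h,\qquad c_2>0.
\]
Hence $u^h\ge u$ for $h<0$, and $u^h\le u$ for $h>0$. By \eqref{eq:tu}, $t^h\ge t$ for $h<0$. For small $h>0$ we have $t^h\le t-c_3h$. When $k>1$, this follows from the decrease of $i$. When $k=1$, it follows from the last display, because $F_{P^h}$ is uniformly Lipschitz near $u$.

\textbf{Step 3: The second model.} Perturb action 2 with a small $h>0$. Then perturb action 1 with an $h'<0$ that restores $\sum_aI_a(0)=\sigma$. By Step 2, such an $h'$ exists and $|h'|=O(h)$. Leave all other rows unchanged, and call the new multipliers $t'_a$.

The new projections are feasible and have nonpositive means. Also, every feasible $Q$ satisfies $\sum_at'_aQ_a[X_{s,a}]\ge\sum_a\psi_a(t'_a)-\sigma=0$, where $\psi_a$ now refers to the new model. So $v^*$ still solves the Bellman equation. The safe pairs are unchanged, and the minimum risk tends to $\kw$ as $h\to0$.

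The ratio $t_2/t_1$ has fallen by at least a constant times $h$. So the optimal action distribution has moved by at least $c_4h$ in $\ell_1$. For small $h$, \eqref{eq:growth} holds in both models with a common constant. Every policy therefore has gap at least $c_5h^2$ in one of them. The KL divergence between the data laws is $O(nh^2)$. Take $h=c_6/\sqrt n$ with $c_6$ small. \qed

\subsection{Proof of Theorem~\ref{thm:plugin}}

Take $\sigma=2\rho=d(3/4,1/2)$. The states are $s_0,z_1,z_2,o_0,o_1$, and the last two are absorbing with reward $0$. A \emph{coin} moves to $o_j$ with reward $j$, for $j=0,1$ with probability $1/2$ each.
\begin{itemize}
\item At $z_i$, action 1 is a coin, and action 2 moves to $o_0$ with reward $0$.
\item At $s_0$, action 1 moves to $z_1$ or $z_2$ with probability $1/2$ each and reward $1/3-\gamma/4$. Action 2 is a coin.
\end{itemize}
Then $v^*(z_i)=1/4$. A policy that plays the coin at $s_0$ with probability $b$ has $V^\pi(s_0)\le(1-b)/3+b/4$. Hence $v^*(s_0)=1/3$ and $\Gap(\pi)\ge b/12$. The risky pairs are $(z_i,1)$, $(z_i,2)$ and $(s_0,2)$, and $\kw=1/4$.

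Let $\hat x_i$ be the empirical frequency of $o_0$ at $(z_i,1)$. Then $\hat v(z_i)=1-G_\sigma(\hat x_i)$. Under action 1 at $s_0$, the function $R+\gamma\hat v$ takes two values $\alpha$ and $\alpha+\xi$, where
\[
\xi=\gamma\,|G_\sigma(\hat x_1)-G_\sigma(\hat x_2)|.
\]
By \eqref{eq:G} and the central limit theorem, $\sqrt n\,\xi$ converges in law to the absolute value of a nondegenerate Gaussian. Let $\hat x$ be the empirical probability of the successor with value $\alpha$, breaking a tie arbitrarily. In probability, $\hat x\to1/2$, $\alpha\to1/3$ and $\hat v(s_0)\to1/3$.

The following statements hold with probability tending to one. Let $\phi(b)$ be the empirical Bellman update of $\hat v$ at $s_0$ when the coin has weight $b$. All outcomes lie in $[0,1]$, so $\phi$ is $1$-Lipschitz. Moreover
\[
\phi(0)=\alpha+\xi\big(1-G_\sigma(\hat x)\big).
\]
By the empirical version of \eqref{eq:saddle}, some feasible pair of laws brings the means of both actions down to at most $\hat v(s_0)\le2/5$. For the coin this costs at least $\sigma_0=d(3/5,1/2)/2$, which leaves at most $\sigma-\sigma_0$ for action 1. Therefore
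\[
\hat v(s_0)\ge\alpha+\xi\big(1-G_{\sigma-\sigma_0}(\hat x)\big).
\]
Any empirically optimal weight $\hat b$ has $\phi(\hat b)=\hat v(s_0)$, and so
\[
\hat b\ge\phi(\hat b)-\phi(0)\ge\xi\big(G_\sigma(\hat x)-G_{\sigma-\sigma_0}(\hat x)\big).
\]
The last factor converges in probability to a positive constant. Since $\Gap(\hat\pi)\ge\hat b/12$, the theorem follows for $c$ small enough. \qed

\end{document}
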